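\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Xcal}{\mathcal X}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{Forging Mean-Reverting Portfolios from Random Walks:\\ Sharp Thresholds with Sparsity and Volatility Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-reverting portfolios are selected by optimizing a statistical proxy of the portfolio's price path. We determine when such a path is evidence of mean reversion. Given $n$ independent Gaussian random walks of length $T$, we ask for a data-dependent portfolio whose entire path has a prescribed law, up to vanishing total variation distance. Without a sparsity constraint, a Gaussian law can be forged in this sense when its squared Wasserstein distance to the law of the random walk is below $n$. With $k\ll n$ assets, a regular law, Gaussian or not, can be forged when its log-likelihood ratio is below $k\log(n/k)$. Both thresholds are sharp: above them, one test rejects all portfolios simultaneously. For Gaussian laws, both are attained in polynomial time. In particular, a portfolio of random walks can be made indistinguishable from white noise as soon as $n/T>1-8/\pi^2\approx0.19$, and not below. As a consequence, we find the limiting global optimum of the predictability, portmanteau and crossing statistics problems with volatility and sparsity constraints on random walk data. We approach it in polynomial time, and show that the semidefinite relaxation of the dense problem has no asymptotic gap.
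\end{abstract}

\section{Introduction}

Statistical arbitrage looks for a combination of assets whose price keeps returning to its average. Following d'Aspremont \cite{dasp} and Cuturi and d'Aspremont \cite{cuturi}, one finds it by minimizing a proxy for mean reversion over portfolios that are volatile and sparse enough to trade. Mousavi and Michailidis \cite{mm} bring the predictability, portmanteau and crossing statistics proxies into one model:
\begin{equation}\label{P}\tag{$P$}
\min_{x\in\R^n}\ \alpha\,x^\top A_1x+\gamma\sum_{s=2}^q(x^\top A_sx)^2
\quad\text{subject to}\quad x^\top A_0x\ge\phi,\quad x^\top x=1,\quad \|x\|_0\le k .
\end{equation}
Here $A_s$ is the empirical lag-$s$ autocovariance matrix of the prices. They compute KKT points of (\ref{P}), and they observe that its relation to the semidefinite (SDP) relaxation is not understood. In the workflow they describe, the selected portfolio is then checked by a unit-root test and assessed by its profit and its Sharpe ratio.

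All of these criteria are functions of one object, the price path of the portfolio. The question behind any comparison of proxies is therefore which paths an optimizer can produce when no mean reversion is present. We answer this question for all criteria at once.

Let $Z\in\R^{n\times T}$ hold the price increments of $n$ assets over $T$ periods, with independent $N(0,1)$ entries. A portfolio is a point of
\[
\Xcal_k:=\{x\in\R^n \mid \|x\|=1,\ \|x\|_0\le k\}.
\]
Its increments $Z^\top x\in\R^T$ determine its centered price path. For fixed $x$ they have the law $\mu_0:=N(0,I_T)$. Let $\mu$ be another law on $\R^T$, such as that of the increments of a stationary autoregression with a given half-life and volatility. Along a sequence of problems, we say that
\begin{itemize}
\item $\mu$ is \emph{forgeable} if there is a randomized rule $x=x(Z)\in\Xcal_k$ for which the total variation distance between the law of $Z^\top x$ and $\mu$ tends to zero;
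\item $\mu$ is \emph{certifiable} if there are sets $\Acal\subseteq\R^T$ such that $\mu(\Acal)\to1$ and $\Pp(Z^\top x\in\Acal\text{ for some }x\in\Xcal_k)\to0$.
\end{itemize}
These are opposite extremes. A forged portfolio has asymptotically the same distribution as the true process for every statistic of its centered path. This includes portmanteau statistics with any number of lags, crossing counts, unit-root tests and the backtested profit of any trading rule on that path. Out of sample, it is a random walk. For a certifiable law, one test accepts the true process and cannot be fooled by any selection method.

We show that the passage between these extremes is abrupt. For $k=n$ and Gaussian $\mu$, it is located by the quadratic Wasserstein distance from $\mu$ to $\mu_0$ (Theorem \ref{thm:dense}). For $k=o(n)$ it is located by relative entropy, and $\mu$ need not be Gaussian (Theorem \ref{thm:sparse}). For an autoregression with coefficient $\rho$ and the most favorable volatility, the two thresholds are
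\begin{equation}\label{eq:intro}
\frac nT=1-\frac{8(1+\rho)\arctan^2\sqrt\rho}{\pi^2\rho}
\qquad\text{and}\qquad
\frac{2k\log(n/k)}{T}=\log\frac{2}{1+\rho}.
\end{equation}
The same tools give the limiting optimal value of (\ref{P}), a polynomial-time method that approaches it, and the asymptotic tightness of the dense SDP relaxation (Theorem \ref{thm:value}).

Spurious relations among random walks are classical \cite{gn,phillips}. The high-dimensional results known to us concern particular statistics. Onatski and Wang \cite{ow} and Bykhovskaya and Gorin \cite{bg} treat the canonical correlations of cointegration tests when $n$ is proportional to $T$. Wijler \cite{wijler} and Mei and Shi \cite{ms} bound restricted eigenvalues of random walks. Fan, Shao and Zhou \cite{fsz} find the largest spurious correlation of a sparse combination, and \cite{niko} studies the best backtest statistic among finitely many strategies. SDP exactness for random quadratic programs is proved in \cite{by,wk}, for ensembles other than autocovariance matrices.

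The closest mathematical work is on projection pursuit. Bickel, Kur and Nadler \cite{bkn} and Montanari and Zhou \cite{mz1,mz2} ask which \emph{empirical distributions} the entries of $Z^\top x$ can have. A Wasserstein outer bound is derived from Gordon's inequality in \cite{mz1}, and our Lemma \ref{lem:gordon} is that argument. Message passing constructions are given in \cite{mz2}, and our Algorithm \ref{alg:reuse} is a linear iteration of a similar kind, analyzed by Gaussian conditioning as in \cite{bolt}. The sparse construction draws on three further ideas: simulating a law by selection at a cost given by relative entropy \cite{harsha,flamich}, successive encoding for sparse regression codes \cite{vst}, and F\"ollmer's drift \cite{follmer,lehec}. To our knowledge, what is new is the matching of the \emph{joint law} of all $T$ entries in total variation, the sharp thresholds for doing so, and the algorithms that reach them.

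\textbf{Organization.} Section \ref{sec:method} gives the algorithms and the two threshold theorems. Section \ref{sec:explicit} applies them to autoregressions and to (\ref{P}). Section \ref{sec:conclusion} concludes and states what remains open. All proofs are in the Appendix.

\textbf{Notation.} Limits are taken as $n\to\infty$, with $k\to\infty$ and with $T$ and $\mu$ depending on $n$. We write w.h.p.\ for ``with probability tending to one''. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The closed $r$-neighborhood of a set $\Acal$ is $\Acal^r$. Running times count real arithmetic operations, standard matrix factorizations and Gaussian draws.

\section{Forging a Prescribed Law with Dense and Sparse Portfolios}\label{sec:method}

The resources of the optimizer are measured by one number. For $s\sim N(0,1)$, let $\tau_p$ satisfy $\Pp(|s|\ge\tau_p)=p$, and put
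\[
\Lambda=\Lambda(n,k):=n\,\E\big[s^2\,\mathbf 1\{|s|\ge\tau_{k/n}\}\big].
\]
This function is concave in $k$ and of order $k\log(en/k)$. Moreover $\Lambda(n,n)=n$, and $\Lambda\sim2k\log(n/k)$ when $k=o(n)$. If $\mu$ has a positive $C^1$ density, its log-likelihood ratio and relative Fisher information are
\[
\iota_\mu:=\log\frac{d\mu}{d\mu_0},\qquad \mathcal I(\mu):=\int\|\nabla\iota_\mu\|^2\,d\mu .
\]
For $\mu=N(0,K)$, the squared Wasserstein distance to $\mu_0$ and twice the relative entropy are
\[
W(K):=\|K^{1/2}-I\|_F^2,\qquad H(K):=\tr(K-I-\log K)\ \ge\ W(K).
\]

\subsection{Details of the Algorithms}

The basic step produces a Gaussian vector with a prescribed mean. It reads the rows $z_1,z_2,\dots$ of $Z$ in order, and a row that has been read is never read again. We analyze it as if the supply of rows were unlimited, and show afterwards that $n$ rows suffice.

\begin{algorithm}[H]
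\caption{Exact Shift}\label{alg:shift}
\begin{algorithmic}[1]
\STATE Input: $v\in\R^T$ and a cutoff $\tau\ge0$.
\STATE Set $u=v/\|v\|$ (any unit vector if $v=0$) and draw $r\sim N(\|v\|,1)$.
\STATE Read new rows $z_i$, compute the scores $s_i=u^\top z_i$, and keep the rows with $|s_i|\ge\tau$. Stop once at least two rows are kept and their squared scores sum to at least $r^2$.
\STATE Return a unit vector $x$, supported on the kept rows and depending only on $r$ and the scores, such that $\sum_ix_is_i=r$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shift}
Conditionally on everything that precedes the call, the output of Algorithm \ref{alg:shift} satisfies $Z^\top x\sim N(v,I_T)$.
\end{lemma}

To reach a general law we use F\"ollmer's process \cite{follmer,lehec}. Suppose that $\mathcal I(\mu)<\infty$, and let the law of $(Y_t)_{0\le t\le1}$ be Wiener measure on $\R^T$ reweighted by $e^{\iota_\mu(Y_1)}$. The time $t$ is auxiliary and unrelated to trading time. Then $Y_1\sim\mu$, and there are a Brownian motion $B$ in the filtration of $Y$ and an adapted drift $b$ such that
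\begin{equation}\label{eq:follmer}
Y_t=B_t+\int_0^tb_s\,ds,\qquad
\iota_\mu(Y_1)=\int_0^1b_t^\top dB_t+\frac12\int_0^1\|b_t\|^2dt,\qquad
\E\|b_t\|^2\le\mathcal I(\mu).
\end{equation}
Algorithm \ref{alg:sparse} takes each Brownian increment from a new group of assets. The drift accumulated during a step is known only when that step is over, so it is inserted during the next one. This delay introduces no error, except that the drift of the last step is omitted.

\begin{algorithm}[H]
\caption{Sparse Forgery by Delayed Drift}\label{alg:sparse}
\begin{algorithmic}[1]
\STATE Input: $\mu$, $\delta\in(0,1)$ and $M\in\mathbb N$.
\STATE Set $t_i=1-(1+\delta)^{-i}$ for $0\le i\le M$, $t_{M+1}=1$, $\Delta_i=t_i-t_{i-1}$ and $d_0=0$.
\FOR{$i=1,\dots,M+1$}
\STATE Obtain $x_i$ from Algorithm \ref{alg:shift} with $v_i=d_{i-1}/\sqrt{\Delta_i}$ and $\tau=\tau_{(1-\delta)k/n}$. Set $g_i=Z^\top x_i-v_i$.
\STATE Sample $(Y,B)$ on $[t_{i-1},t_i]$, given its past and given $B_{t_i}-B_{t_{i-1}}=\sqrt{\Delta_i}\,g_i$.
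\STATE Set $d_i=\int_{t_{i-1}}^{t_i}b_t\,dt=Y_{t_i}-Y_{t_{i-1}}-\sqrt{\Delta_i}\,g_i$.
\ENDFOR
\STATE Return $x=\sum_i\sqrt{\Delta_i}\,x_i$.
\end{algorithmic}
\end{algorithm}

Only the values of $Y$ at the times $t_i$ are needed. For Gaussian $\mu$, the pair $(Y,B)$ is Gaussian, so step 5 is a Gaussian draw.

Without a sparsity constraint one can do better, because corrections in mutually orthogonal directions can all be made with the same assets.

\begin{algorithm}[H]
\caption{Dense Approximation by Reusing Assets}\label{alg:reuse}
\begin{algorithmic}[1]
\STATE Input: a symmetric matrix $D$, $M\in\mathbb N$, and a standard Gaussian matrix $Z$ with $\lceil\|D\|_F^2\rceil+M$ rows.
\STATE Fix a unit vector $x_1$ and set $g_1=Z^\top x_1$. If $\|D\|_F^2<n/M$, return $(x,g)=(x_1,g_1)$.
\FOR{$i=1,\dots,M-1$}
\STATE Let $u_i$ be the normalized component of $Dg_i$ orthogonal to $u_1,\dots,u_{i-1}$.
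\STATE Let $x_{i+1}$ be the normalized component of $Zu_i$ orthogonal to $x_1,\dots,x_i$.
\STATE Form $g_{i+1}$ from $Z^\top x_{i+1}$ by replacing its coordinates along $u_1,\dots,u_i$ with new independent $N(0,1)$ variables.
\ENDFOR
\STATE Return $x=M^{-1/2}\sum_ix_i$ and $g=M^{-1/2}\sum_ig_i$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reuse}
Let $M$ be fixed, $\|D\|_F^2\le n$ and $\|D\|^2=o(n)$. The output of Algorithm \ref{alg:reuse} satisfies $\|x\|=1$ and $g\sim N(0,I)$, and w.h.p.\ $\|(I+D)g-Z^\top x\|\le2\sqrt{n/M}$.
\end{lemma}

An error of this size can be fully visible in total variation. However, the error is known to the optimizer, and one call of Algorithm \ref{alg:shift} on a small reserve of assets cancels it exactly.

\subsection{Threshold Analysis}

\textbf{Dense portfolios.} The first theorem imposes no relation between $n$ and $T$, and $K$ may be singular.

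\begin{theorem}\label{thm:dense}
Fix $\epsilon\in(0,1)$ and let $\mu=N(0,K)$ with $\|K\|=o(\Lambda)$.
\begin{itemize}
\item[(i)] If $k=n$ and $W(K)\le(1-\epsilon)n$, then $\mu$ is forgeable in time polynomial in $n$ and $T$.
\item[(ii)] If $W(K)\ge(1+\epsilon)\Lambda(n,k)$, then $\mu$ is certifiable. For $k=n$ this condition reads $W(K)\ge(1+\epsilon)n$.
\end{itemize}
\end{theorem}

For $K\succ0$, the test in (ii) accepts large values of $y^\top(I-K^{-1/2})y$. The likelihood ratio would use $K^{-1}$ in place of $K^{-1/2}$. A finite-sample bound on the level, valid after arbitrary selection, is given in (\ref{eq:level}). The theorem extends to correlated assets.

\begin{corollary}\label{cor:sigma}
Let $k=n\le T$. Suppose that the increments are $\Sigma^{1/2}Z$ for an unknown $\Sigma\succ0$, and allow every nonzero vector as a portfolio. Rescale $K$ so that $\tr K=\tr K^{1/2}$, and assume $\|K\|=o(n)$ and $W(K)\le T/2$. Then both parts of Theorem \ref{thm:dense} hold, with a rule and a test that do not depend on $\Sigma$.
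\end{corollary}

\textbf{Sparse portfolios.} For $\eta\in(0,1)$, let $\mu_\eta$ be the law of $\sqrt{1-\eta}\,y+\sqrt\eta\,g$, where $y\sim\mu$ and $g\sim\mu_0$ are independent.

\begin{theorem}\label{thm:sparse}
Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let $k\le n$ be arbitrary, and let $\mu$ have a positive $C^1$ density with $\log(1+\mathcal I(\mu))=o(k)$. If
\[
\mu\big\{2\iota_\mu\le(1-\epsilon)\Lambda\big\}\to1,
\]
then Algorithm \ref{alg:sparse} forges $\mu$. It runs in polynomial time if $\mu$ is Gaussian.
\item[(ii)] Let $k=o(n)$ and $\log T=o(\Lambda)$, and let $\mu$ be arbitrary. If, for some fixed $\eta\in(0,1)$,
\[
\mu_\eta\big\{2\iota_{\mu_\eta}\ge(1+\epsilon)\Lambda\big\}\to1,
\]
then $\mu$ is certifiable.
\end{itemize}
\end{theorem}

The two parts match whenever the log-likelihood ratio concentrates and a small amount of added noise removes only a small fraction of it. Some smoothing is necessary in (ii). Indeed, two assets suffice to satisfy a homogeneous linear equation exactly, which is an event of probability zero under $\mu_0$.

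Part (i) also covers nonlinear mean reversion. Consider $p_t-p_{t-1}=-\vartheta(p_{t-1})+\varepsilon_t$ with $p_0=0$ and standard Gaussian noise, where $\vartheta$ and $\vartheta'$ are continuous and uniformly bounded. The Fisher information is polynomial in $T$, and $2\iota_\mu=\sum_t\vartheta(p_{t-1})^2-2\sum_t\vartheta(p_{t-1})\varepsilon_t$. This process is therefore forgeable if $T\|\vartheta\|_\infty^2\le(1-\epsilon)\Lambda$ and $\log T=o(k)$.

\section{Explicit Thresholds and Optimal Values}\label{sec:explicit}

\textbf{Autoregressions.} Let $\mu$ be the law of $T$ increments of the stationary Gaussian process $p_t=\rho p_{t-1}+\sigma\varepsilon_t$. Its variance $\sigma^2/(1-\rho^2)$ is the volatility constrained in (\ref{P}). Define
\[
w(\rho,\sigma):=\frac{2\sigma^2}{1+\rho}-\frac{8\sigma\arctan\sqrt\rho}{\pi\sqrt\rho}+1,
\qquad
h(\rho,\sigma):=\frac{2\sigma^2}{1+\rho}-1-\log\sigma^2,
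\]
with $w$ extended to $\rho=0$ by continuity.

\begin{corollary}\label{cor:ar}
Let $\rho\in[0,1)$ satisfy $T(1-\rho)\to\infty$, let $\sigma$ stay in a compact subset of $(0,\infty)$, and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] For $k=n$, the law $\mu$ is forgeable if $Tw\le(1-\epsilon)n$ and certifiable if $Tw\ge(1+\epsilon)n$.
\item[(ii)] Let $\log\log n=o(k)$. Then $\mu$ is forgeable if $Th\le(1-\epsilon)\Lambda$. If also $k=o(n)$ and $\log T=o(\Lambda)$, it is certifiable if $Th\ge(1+\epsilon)\Lambda$.
\end{itemize}
\end{corollary}

Minimizing over $\sigma$ gives (\ref{eq:intro}). Some values follow.
\begin{center}
\begin{tabular}{l|cccc}
$\rho$ & $0$ & $0.5$ & $0.7$ & $0.9$\\
half-life in periods & white noise & $1$ & $1.9$ & $6.6$\\ \hline
critical $n/T$ (dense) & $1-8/\pi^2$ & $0.079$ & $0.045$ & $0.014$\\
critical $2k\log(n/k)/T$ (sparse) & $\log2$ & $0.288$ & $0.163$ & $0.051$
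\end{tabular}
\end{center}
As $\rho\to1$, the fastest forgeable speed $1-\rho$ is asymptotic to $\frac{2\pi}{4-\pi}\cdot\frac nT$ in the dense case and to $4k\log(n/k)/T$ in the sparse case.

For a sense of scale, the pool in \cite{mm} has $30$ assets and spans about $600$ trading days. At these sizes the formulas allow a forged half-life of about $2$ days with all assets, and of about $12$ days with $k=5$. These figures evaluate asymptotic formulas. They are not finite-sample guarantees, and they say nothing about the actual assets in that study.

\textbf{The optimal value of (\ref{P}).} Let $\tilde P_0,\dots,\tilde P_T\in\R^n$ be the centered prices. We extend them by reflection, $\tilde P_{-1-t}=\tilde P_t$ and $\tilde P_{T+1+t}=\tilde P_{T-t}$, and set
\begin{equation}\label{eq:As}
A_s:=\frac1{2(T+1)}\sum_{t=0}^T\tilde P_t(\tilde P_{t+s}+\tilde P_{t-s})^\top .
\end{equation}
Up to normalization, this differs from the usual symmetrized autocovariance only in $2s$ terms at the ends of the sample.

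Put $\ell(\omega):=4\sin^2(\omega/2)$. For a finite measure $F$ on $[0,\pi]$, let $\hat F_s:=\int\cos(s\omega)\,dF$, and let $f$ be the density of its absolutely continuous part with respect to $d\omega/\pi$. Define the convex functionals
\[
J_{\rm d}(F):=\int\ell\,dF+\int_0^\pi\big(1-2\sqrt{\ell f}\,\big)\frac{d\omega}\pi,
\qquad
J_{\rm s}(F):=\int\ell\,dF-\int_0^\pi\big(1+\log(\ell f)\big)\frac{d\omega}\pi .
\]

\begin{theorem}\label{thm:value}
Fix $q\ge2$, $\phi>0$, $c>0$, and $\alpha,\gamma\ge0$ not both zero. Assume one of the following:
\begin{itemize}
\item[(d)] $k=n$ and $n/T\to c$, in which case let $J=J_{\rm d}$;
\item[(s)] $k=o(n)$, $\log T=o(k)$ and $2k\log(n/k)/T\to c$, in which case let $J=J_{\rm s}$.
\end{itemize}
Then the optimal value of (\ref{P}) converges in probability to
\[
v^*:=\inf\Big\{\alpha\hat F_1+\gamma\sum_{s=2}^q\hat F_s^2\ \Big|\ \hat F_0\ge\phi,\ J(F)\le c\Big\}.
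\]
For each $\epsilon>0$, a polynomial-time algorithm finds w.h.p.\ a feasible portfolio with objective at most $v^*+\epsilon$. In case (d), the value of the relaxation
\[
\min\Big\{\alpha\tr(A_1X)+\gamma\sum_{s=2}^q\tr(A_sX)^2\ \Big|\ \tr(A_0X)\ge\phi,\ \tr X=1,\ X\succeq0\Big\}
\]
also converges in probability to $v^*$.
\end{theorem}

The algorithmic guarantee remains valid if the sums in (\ref{eq:As}) are truncated instead of reflected. We prove the matching lower bound only for (\ref{eq:As}), since an optimizer may exploit the end terms.

\section{Conclusion}\label{sec:conclusion}

Whether a selected price path is evidence of mean reversion depends on how its law compares with the budget $\Lambda(n,k)$. The comparison is by Wasserstein distance for dense portfolios and by relative entropy for sparse ones. Below the threshold, no improvement of the proxy can separate a true spread from a combination of random walks. Above it, an explicit test does so regardless of how the portfolio was chosen.

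The impossibility statement concerns the centered path on the sample used for selection. It does not apply to tests on new data, or to tests that also inspect the weights and the remaining assets. Our proofs use Gaussian increments, and the sparse construction uses uncorrelated assets. When $k/n$ tends to a constant in $(0,1)$, Theorems \ref{thm:dense}(ii) and \ref{thm:sparse}(i) place the critical budget for a regular Gaussian law between $W(K)$ and $H(K)$, and we have not determined it. We also make no claim about the $\ell_1$-penalized SDP relaxation.

\newpage
\section{Appendix}

We use two standard facts without further comment. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. We also note that, for independent standard normal $s_1,\dots,s_n$,
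\begin{equation}\label{eq:top}
\E\big[\text{sum of the $m$ largest }s_i^2\big]\le m\tau_{m/n}^2+n\,\E(s_1^2-\tau_{m/n}^2)_+=\Lambda(n,m).
\end{equation}

\subsection{Proof of Lemma \ref{lem:shift}.}
\begin{proof}
The vector of kept scores has at least two entries and norm at least $|r|$, so step 4 is possible. Write $z_i=s_iu+z_i^\perp$. The stopping time and $x$ depend only on $r$ and the scores, and these are independent of the vectors $z_i^\perp$. Since $\|x\|=1$, the sum $\sum_ix_iz_i^\perp$ is standard Gaussian on $u^\perp$ and independent of $r$. Hence $Z^\top x=ru+\sum_ix_iz_i^\perp\sim N(v,I_T)$. The rows after the stopping time remain independent standard Gaussian vectors, so the argument applies to each successive call.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reuse}.}
\begin{proof}
For standard Gaussian $g$ we have $\|Dg\|=\|D\|_F+O_P(\|D\|)$. This settles the case $\|D\|_F^2<n/M$. In the other case the rank of $D$ is at least $\|D\|_F^2/\|D\|^2\to\infty$, so the normalizations are almost surely well defined.

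The algorithm reveals $Z^\top x_1,Zu_1,Z^\top x_2,Zu_2,\dots$, and each direction is a function of what precedes it. By induction, at each stage the block of $Z$ orthogonal to the directions already used is conditionally standard Gaussian. This has two consequences. The norm $\beta_i$ removed by the normalization in step 5 has the $\chi$ distribution with $\lceil\|D\|_F^2\rceil+M-i$ degrees of freedom, so $\beta_i=\|D\|_F+O_P(1)$. Also, $g_{i+1}$ is standard Gaussian and independent of the past. Thus $g_1,\dots,g_M$ are independent and $g\sim N(0,I)$. The $x_i$ are orthonormal, so $\|x\|=1$.

For $j<i$, the vector $Zu_j$ lies in the span of $x_1,\dots,x_i$, so $u_j^\top Z^\top x_{i+1}=0$. Moreover $u_i^\top Z^\top x_{i+1}=\beta_i$. With $\Pi_i$ the projector onto the span of $u_1,\dots,u_i$, we get
\[
Z^\top x_{i+1}=g_{i+1}-\Pi_ig_{i+1}+\beta_iu_i .
\]
By independence, $\|\Pi_ig_{i+1}\|=O_P(1)$ and $\|\Pi_{i-1}Dg_i\|=O_P(\|D\|)$. Hence $\|\beta_iu_i-Dg_i\|=o_P(\sqrt n)$. Summing over $i$ gives
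\[
\|(I+D)g-Z^\top x\|=M^{-1/2}\|Dg_M\|+o_P(\sqrt n)\le\sqrt{n/M}+o_P(\sqrt n).\qedhere
\]
\end{proof}

\subsection{Two Hitting Lemmas.}

\begin{lemma}\label{lem:gordon}
Let $\Xcal$ be a compact set of unit vectors in $\R^n$ and let $\Acal\subseteq\R^T$ be closed. For independent standard Gaussian vectors $g\in\R^T$ and $\zeta\in\R^n$,
\[
\Pp(Z^\top x\in\Acal\text{ for some }x\in\Xcal)\le2\,\Pp\Big(\dist(g,\Acal)\le\max_{x\in\Xcal}\zeta^\top x\Big).
\]
\end{lemma}
\begin{proof}
By exhaustion we may take $\Acal$ compact. Let $g_0\sim N(0,1)$ be independent of the rest. For unit vectors $x$ and $v$, consider the processes $x^\top Zv+g_0$ and $g^\top v-\zeta^\top x$. Their covariances differ by $(1-x^\top x')(1-v^\top v')$, which is nonnegative and vanishes when $x=x'$. Gordon's comparison theorem \cite{gordon}, with outer index $(x,y)\in\Xcal\times\Acal$, therefore shows that
\[
\min_{x,y}\max_{\|v\|=1}\big(x^\top Zv+g_0-y^\top v\big)=g_0+\min_{x}\dist(Z^\top x,\Acal)
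\]
is stochastically larger than
\[
\min_{x,y}\max_{\|v\|=1}\big(g^\top v-\zeta^\top x-y^\top v\big)=\dist(g,\Acal)-\max_x\zeta^\top x .
\]
The first quantity is nonpositive if $\Acal$ is hit and $g_0\le0$. These two events are independent, and the second has probability $1/2$.
\end{proof}

\begin{lemma}\label{lem:net}
Put $N=k\log(n/k)$, and let $k=o(n)$ and $\log T=o(N)$. Suppose that $\mu_0(\Acal^{a\sqrt N})\le e^{-(1+\epsilon)N}$ for some fixed $a,\epsilon>0$. Then w.h.p.\ no $x\in\Xcal_k$ satisfies $Z^\top x\in\Acal$.
\end{lemma}
\begin{proof}
Let $\delta=\min(a/7,1)$. On the unit sphere of each support $S$ of size $k$, take a net of angular radius $\delta$ with $e^{O(k)}$ points $\tilde x$. Take also $\lceil\sqrt T\rceil$ equally spaced angles $\varphi\in(0,\delta]$. As $k=o(N)$, there are $e^{(1+o(1))N}$ triples $(S,\tilde x,\varphi)$. Every $x\in\Xcal_k$ is within $\delta/\sqrt T$ of a point
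\[
\bar x=\tilde x\cos\varphi+x'\sin\varphi,
\]
where $x'$ is a unit vector supported on $S$ and orthogonal to $\tilde x$. W.h.p.\ all submatrices of $Z$ with $k$ rows have norm at most $\sqrt T+\sqrt k+2\sqrt N\le4\sqrt{TN}$. On this event, $Z^\top x\in\Acal$ implies $Z^\top\bar x\in\Acal^{4\delta\sqrt N}$.

Fix a triple, condition on $\tilde g=Z^\top\tilde x$, and apply Lemma \ref{lem:gordon} to the sphere of all $x'$. With $\zeta\sim N(0,I_{k-1})$, the probability that $Z^\top\bar x\in\Acal^{4\delta\sqrt N}$ for some $x'$ is at most
\[
2\,\Pp\Big(\dist\big(\tilde g\cos\varphi+g\sin\varphi,\ \Acal^{4\delta\sqrt N}\big)\le\delta\|\zeta\|\Big)
\le2\mu_0(\Acal^{7\delta\sqrt N})+2\,\Pp(\|\zeta\|>3\sqrt N).
\]
This is at most $2e^{-(1+\epsilon)N}+2e^{-2N}$. A union bound over the triples finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}.}
\begin{proof}
(i) By rotation invariance we may take $K=\operatorname{diag}(\kappa_1,\dots,\kappa_T)$. We match the coordinates of small variance by solving linear equations, approximate the others by Algorithm \ref{alg:reuse}, and cancel the error by Algorithm \ref{alg:shift}.

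\emph{Step 1: a cutoff.} Fix an integer $l_0\ge300/\epsilon^2$. It satisfies $(1-2^{-l_0})^{-4}(1-\epsilon)\le1-\epsilon/2$. At most $W(K)/(1-2^{-l_0})^2\le n$ indices have $\kappa_j<4^{-l_0}$, and each of them satisfies $\sum_l4^l\kappa_j\mathbf 1\{\kappa_j<4^{-l}\}\le4/3$. Averaging over $l_0\le l<2l_0$, we find $\eta=2^{-l}$ such that
\[
\Lcal:=\{j\mid\kappa_j<\eta^2\}\qquad\text{satisfies}\qquad\sum_{j\in\Lcal}\kappa_j\le2\eta^2n/l_0 .
\]
For $j\notin\Lcal$ put $\kappa_j'=(\kappa_j-\eta^2)/(1-\eta^2)$, and let $D=\operatorname{diag}((\kappa_j')^{1/2}-1)_{j\notin\Lcal}$. Since $(\kappa_j')^{1/2}\ge\kappa_j^{1/2}-\eta$,
\[
|(\kappa_j')^{1/2}-1|=\frac{|\kappa_j-1|}{(1-\eta^2)((\kappa_j')^{1/2}+1)}\le\frac{|\kappa_j^{1/2}-1|}{(1-\eta)^2}.
\]
Each $j\in\Lcal$ contributes at least $(1-\eta)^2$ to $W(K)$. Therefore $\|D\|^2=o(n)$ and
\begin{equation}\label{eq:budget}
|\Lcal|+\|D\|_F^2\le(1-\eta)^{-4}W(K)\le(1-\epsilon/2)n .
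\end{equation}

\emph{Step 2: the coordinates in $\Lcal$.} Let $Z_\Lcal$ and $Z_{\Lcal^c}$ be the two groups of columns of $Z$. Draw $y_\Lcal\sim N(0,\operatorname{diag}(\kappa_j)_{j\in\Lcal})$, and set
\[
x_0=Z_\Lcal(Z_\Lcal^\top Z_\Lcal)^{-1}y_\Lcal,\qquad a=\|x_0\|,
\]
with $x_0=0$ if $\Lcal$ is empty. By (\ref{eq:budget}), the least singular value of $Z_\Lcal$ is w.h.p.\ at least $\epsilon\sqrt n/5$. By Chebyshev's inequality, w.h.p.\ $\|y_\Lcal\|^2\le3\eta^2n/l_0$. So w.h.p.\ $a^2\le75\eta^2/(\epsilon^2l_0)\le\eta^2/4$. We condition on a value of $(Z_\Lcal,y_\Lcal)$ with this property.

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the range of $Z_\Lcal$. If $\Lcal^c$ is empty, complete $x_0$ to a unit vector by adding a vector in the range of $O$, and we are done. Otherwise, $Z'=O^\top Z_{\Lcal^c}$ is a standard Gaussian matrix with $n-|\Lcal|$ rows. It is independent of $Z_{\Lcal^c}^\top x_0\sim N(0,a^2I)$.

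\emph{Step 3: the other coordinates.} Fix an integer $M\ge96\cdot16^{l_0}/\epsilon$. Run Algorithm \ref{alg:reuse} on the first $\lceil\|D\|_F^2\rceil+M$ rows of $Z'$, with output $(x',g)$. We pad portfolio vectors with zeros. Put $a'=\sqrt{\eta^2-a^2}\ge\eta/2$ and
\[
v=\frac{\sqrt{1-\eta^2}}{a'}\Big((I+D)g-Z'^\top x'\Big).
\]
By Lemma \ref{lem:reuse}, w.h.p.\ $\|v\|^2\le16n/(M\eta^2)\le\epsilon n/6$. By (\ref{eq:budget}), at least $\epsilon n/3$ rows of $Z'$ are unused. Run Algorithm \ref{alg:shift} on them with this $v$ and $\tau=0$, appending fictitious independent rows if they run out. By the law of large numbers, w.h.p.\ they do not. By Lemma \ref{lem:shift}, the output $x''$ satisfies $Z'^\top x''=v+g''$, where $g''$ is standard Gaussian and independent of all earlier variables.

The vector $x=x_0+O(\sqrt{1-\eta^2}\,x'+a'x'')$ is a sum of three orthogonal pieces, so $\|x\|^2=a^2+(1-\eta^2)+a'^2=1$. It satisfies
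\[
Z_\Lcal^\top x=y_\Lcal,\qquad
Z_{\Lcal^c}^\top x=Z_{\Lcal^c}^\top x_0+\sqrt{1-\eta^2}\,(I+D)g+a'g''.
\]
The three terms on the right are conditionally independent centered Gaussians. Their total covariance is $\eta^2I+(1-\eta^2)(I+D)^2=\operatorname{diag}(\kappa_j)_{j\notin\Lcal}$, which does not depend on the conditioning. Thus $Z^\top x$ agrees w.h.p.\ with a vector whose law is exactly $\mu$. On the exceptional event the rule returns any unit vector. Since $M$ depends only on $\epsilon$, the running time is polynomial.

(ii) For any $S\succeq0$, with pseudoinverse $S^+$, define the closed set
\[
\Acal(S,t):=\{y\in\operatorname{range}S\mid\|y\|^2-y^\top S^+y-\tr(S-I)\ge t\}.
\]
If $y=Sz$ and $g\in\R^T$, then
\[
\|y-g\|^2+g^\top(S-I)g-\big(\|y\|^2-y^\top S^+y\big)=(z-g)^\top S(z-g)\ge0 .
\]
Let $\chi=\max_{x\in\Xcal_k}\zeta^\top x$. The last display and Lemma \ref{lem:gordon} give
\begin{equation}\label{eq:level}
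\Pp\big(Z^\top x\in\Acal(S,t)\text{ for some }x\in\Xcal_k\big)\le2\,\Pp\big(\chi^2+g^\top(S-I)g-\tr(S-I)\ge t\big).
\end{equation}
By (\ref{eq:top}) and concentration, $\chi\le\sqrt\Lambda+O_P(1)$. Write $W=W(K)$, and take $S=K^{1/2}$ and $t=(W+\Lambda)/2$. Both $t-\Lambda$ and $W-t$ are at least $\epsilon W/4$. The centered quadratic form in (\ref{eq:level}) has variance $2W$, so the right side tends to zero.

Under $\mu$ we have $y=Sz$ with $z$ standard Gaussian. The statistic is then $z^\top(S^2-S)z-\tr(S-I)$, with mean $W$ and variance $2\|S(S-I)\|_F^2\le2\|K\|W=o(W^2)$. Hence $\mu(\Acal(S,t))\to1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sigma}.}
\begin{proof}
The attainable increment vectors are the nonzero points of the row space of $Z$, and this space is observed. Let the rows of $V$ be an orthonormal basis of it, and let $G$ be an independent copy of $Z$. For an independent Haar orthogonal $n\times n$ matrix $U$, the matrix $(GG^\top)^{1/2}UV$ is standard Gaussian and has the same row space. Apply Theorem \ref{thm:dense}(i) to it.

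For the converse we need a test that is invariant under scaling. Let $S=K^{1/2}$ and $W=W(K)\ge(1+\epsilon)n$. The normalization gives $\tr S^2=\tr S=T-W\ge W$. Put $a=(W-n)/(2\tr S)\le1/2$ and $S'=(1+a)S$. Then $t:=(W+n)/2$ equals $-\tr(S'-I)$, so $\Acal(S',t)$ is a cone. Since $\|S'-I\|_F^2=W+a^2\tr S\le2W$, inequality (\ref{eq:level}) shows that w.h.p.\ no nonzero portfolio reaches this cone.

Under $\mu$, membership in the cone means $z^\top(S^2-S/(1+a))z\ge0$. This form has mean $a\tr S/(1+a)\ge(W-n)/3$ and variance at most $4\|K\|W+4a^2\tr S=o(W^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}.}
\begin{proof}
(i) Fix $\delta>0$ with $(1+\delta)(1-\epsilon)/(1-\delta)<1-2\delta$. Choose $M\to\infty$ such that $M=o(k)$ and $(1+\delta)^{-M}\mathcal I(\mu)\to0$. First let the supply of rows be unlimited.

\emph{The law of the output.} By Lemma \ref{lem:shift}, each $g_i$ is standard Gaussian and independent of the past, as a normalized Brownian increment must be. So step 5 builds a pair $(Y,B)$ with the law in (\ref{eq:follmer}). The $x_i$ have disjoint supports, so $\|x\|=1$. Furthermore,
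\[
Z^\top x=\sum_{i=1}^{M+1}\big(\sqrt{\Delta_i}\,g_i+d_{i-1}\big)=Y_{t_M}+(B_1-B_{t_M}).
\]
This is the endpoint of F\"ollmer's process with its drift switched off at time $t_M$. By Girsanov's theorem and data processing, the relative entropy of $\mu$ with respect to its law is at most
\[
\frac12\,\E\int_{t_M}^1\|b_t\|^2dt\le\frac12(1+\delta)^{-M}\mathcal I(\mu)\to0 .
\]
Pinsker's inequality gives convergence in total variation. It remains to show that w.h.p.\ the algorithm reads at most $n$ rows and keeps at most $k$.

\emph{The demand.} Let $\mathcal E=\int_0^1\|b_t\|^2dt$. The variable $\exp(-\delta\int b^\top dB-\delta^2\mathcal E/2)$ has mean at most one, so $\int b^\top dB\ge-\delta\mathcal E/2-O_P(1)$. By (\ref{eq:follmer}),
\[
(1-\delta)\mathcal E\le2\iota_\mu(Y_1)+O_P(1).
\]
Since $\Delta_i\le(1+\delta)\Delta_{i+1}$, the Cauchy--Schwarz inequality gives
\[
\sum_{i=1}^{M+1}\|v_i\|^2=\sum_{i=1}^M\frac{\|d_i\|^2}{\Delta_{i+1}}\le(1+\delta)\mathcal E .
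\]
Let $r_i$ be the number drawn in the $i$th call of Algorithm \ref{alg:shift}. Then $\sum_i(r_i-\|v_i\|)^2=O_P(M)=o_P(\Lambda)$. By the hypothesis on $\iota_\mu$ and the choice of $\delta$, w.h.p.
\begin{equation}\label{eq:demand}
\sum_ir_i^2\le(1-2\delta)\Lambda .
\end{equation}

\emph{The supply.} Each score is the projection of a new row on a direction determined by the past. The scores $s_1,s_2,\dots$ are therefore independent standard normal variables. If the algorithm ends early, we continue the sequence with a fixed direction. Among the first $n$ scores, the number with $|s_j|\ge\tau$ is binomial with mean $(1-\delta)k$, so it is w.h.p.\ at most $k$.

Let $R$ be the sum of the squares of these kept scores. By concavity, $\E R=\Lambda(n,(1-\delta)k)\ge(1-\delta)\Lambda$. Given $|s_1|\ge\tau$, the second and fourth moments of $s_1$ are of order $1+\tau^2$ and $1+\tau^4$. Hence $\operatorname{Var}R=O((\E R)^2/k)$, and $R\ge(1-\delta-o_P(1))\Lambda$.

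Suppose that the algorithm has not finished after $n$ rows. Within each call, finished or not, the kept scores other than the last two have squares summing to at most $r_i^2$. So $R$ is at most $\sum_ir_i^2$ plus the sum of the $2M+2$ largest values of $s_j^2$, $j\le n$. By (\ref{eq:top}) and $M=o(k)$, the latter sum is $o_P(\Lambda)$. In view of (\ref{eq:demand}) and the lower bound on $R$, this event has probability tending to zero.

(ii) Let $N=k\log(n/k)\sim\Lambda/2$ and $\mathcal B=\{\iota_{\mu_\eta}\ge(1+\epsilon/2)N\}$. Then $\mu_\eta(\mathcal B)\to1$ and $\mu_0(\mathcal B)\le e^{-(1+\epsilon/2)N}$. Define
\[
p(y):=\Pp\big(\sqrt{1-\eta}\,y+\sqrt\eta\,g\in\mathcal B\big),\qquad\Acal:=\{y\mid p(y)\ge1/2\}.
\]
Since $\int p\,d\mu=\mu_\eta(\mathcal B)\to1$, we have $\mu(\Acal)\to1$. The Cauchy--Schwarz inequality for a Gaussian change of mean gives $p(y)^2\le p(y')\exp(\|y-y'\|^2/\eta)$. Thus $p\ge\frac14e^{-r^2/\eta}$ on $\Acal^r$. As $\int p\,d\mu_0=\mu_0(\mathcal B)$, we obtain
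\[
\mu_0(\Acal^r)\le4\exp\big(r^2/\eta-(1+\epsilon/2)N\big).
\]
Take $r^2=\epsilon\eta N/4$ and apply Lemma \ref{lem:net}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ar}.}
\begin{proof}
Put $\theta=T(1-\rho)$, and let $\nabla$ be the $T\times(T+1)$ difference matrix. The precision matrix of $(p_0,\dots,p_T)$ is $Q/\sigma^2$, where
\[
Q=Q_0+\rho(1-\rho)(e_0e_0^\top+e_Te_T^\top),\qquad Q_0=(1-\rho)^2I+\rho\nabla^\top\nabla .
\]
Every vector $p$ satisfies $\max_tp_t^2\le\|p\|^2/(T+1)+2\|p\|\|\nabla p\|$. For $\theta\ge1$ this gives $Q_0\preceq Q\preceq5Q_0$. So the covariance $K=\sigma^2\nabla Q^{-1}\nabla^\top$ of the increments and the matrix $K_0=\sigma^2\nabla Q_0^{-1}\nabla^\top$ satisfy $K_0/5\preceq K\preceq K_0$, and they differ by rank at most two.

The eigenvalues of $K_0$ are $\kappa(\omega_j)$ for $j=1,\dots,T$, where
\[
\omega_j=\frac{\pi j}{T+1},\qquad\kappa(\omega)=\frac{\sigma^2\ell(\omega)}{(1-\rho)^2+\rho\,\ell(\omega)} .
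\]
The function $\kappa$ is increasing and bounded. Hence the ordered eigenvalues of $K$ obey
\begin{equation}\label{eq:eig}
C^{-1}\min(1,j/\theta)^2\le\kappa_j\le C
\end{equation}
for a constant $C$. The averages of $\kappa$, $\sqrt\kappa$ and $\log\kappa$ over $[0,\pi]$ are, respectively,
\[
\frac{2\sigma^2}{1+\rho},\qquad
\frac{4\sigma}\pi\int_0^1\frac{du}{\sqrt{(1+\rho)^2-4\rho u^2}}=\frac{4\sigma\arctan\sqrt\rho}{\pi\sqrt\rho},\qquad
\log\sigma^2 .
\]
Interlacing and the comparison of monotone sums with integrals now give
\[
W(K)=Tw+O(1),\qquad H(K)=Th+O(\log\theta).
\]
The first expression in (\ref{eq:intro}) equals $\min_\sigma w$. It is continuous and positive on $[0,1)$, and it is asymptotic to $(2/\pi-1/2)(1-\rho)$ as $\rho\to1$. So $\theta=O(Tw)$, and since $h\ge w$, both errors are negligible. Part (i) follows from Theorem \ref{thm:dense}.

Under $\mu$, the variable $2\iota_\mu$ has mean $H(K)$ and variance $2\|K-I\|_F^2=O(H(K))$. By (\ref{eq:eig}), $\mathcal I(\mu)=\sum_j(\kappa_j-1)^2/\kappa_j=O(H(K)^3)$. If $H(K)\le\Lambda$, then $\log(1+\mathcal I(\mu))=O(\log k+\log\log n)=o(k)$. Theorem \ref{thm:sparse}(i) gives the first claim of (ii).

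For the second claim, note that $\mu_\eta=N(0,K_\eta)$ with $K_\eta=(1-\eta)K+\eta I$. By the same variance bound, it suffices to show that $H(K_\eta)/H(K)\to1$ uniformly as $\eta\to0$. Write
\[
\psi(t):=t-1-\log t=(t-1)^2\int_0^1\frac{(1-s)\,ds}{(1+s(t-1))^2}.
\]
For $t\ge\sqrt\eta$, this formula gives $\psi((1-\eta)t+\eta)\ge(1-\eta)^2(1+\sqrt\eta)^{-2}\psi(t)$. By (\ref{eq:eig}), the eigenvalues below $\sqrt\eta$ contribute $O(\theta\eta^{1/4}\log(1/\eta))$ to $H(K)$. As $\theta=O(H(K))$, Theorem \ref{thm:sparse}(ii) applies for small enough $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}.}
\begin{proof}
Let $\omega_j=\pi j/(T+1)$. The vectors $(\cos(\omega_j(t+\frac12)))_{0\le t\le T}$ diagonalize $\nabla^\top\nabla$, with eigenvalues $\ell(\omega_j)$. They also diagonalize the reflected lag-$s$ form, with eigenvalues $\cos(s\omega_j)$. Hence, for a fixed orthogonal transform $\xi$ of $Z^\top x$,
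\[
x^\top A_sx=\int\cos(s\omega)\,dF_x,\qquad F_x:=\frac1{T+1}\sum_{j=1}^T\frac{\xi_j^2}{\ell(\omega_j)}\,\delta_{\omega_j}.
\]
Let $\psi(t)=(\sqrt t-1)^2$ in case (d) and $\psi(t)=t-1-\log t$ in case (s).

\emph{Upper bound.} We first check that $v^*$ is approached by positive step densities that satisfy both constraints strictly. The spectrum of the autoregression with $\sigma=1$ and $\rho$ near $1$ is strictly feasible, and its density is at least $1/4$. Mixing any feasible $F$ with a small amount of it gives a strictly feasible measure with density bounded below. Replacing the singular part by a weakly close density changes the moments and $\int\ell\,dF$ only slightly, and it does not increase the second term of $J$. Finally, approximate the density in $L^1$ by step functions with the same lower bound. The functional $J$ is continuous along this approximation.

Take such a step density $f$ with objective below $v^*+\epsilon$. Let $\mu=N(0,K)$ be the law under which the $\xi_j$ are independent with variances $\ell(\omega_j)f(\omega_j)$. Then $W(K)/T$ in case (d), and $H(K)/T$ in case (s), converge to $J(f\,d\omega/\pi)<c$. Also $\|K\|=O(1)$, $\mathcal I(\mu)=O(T^3)$, and $\iota_\mu$ has variance $O(T)$ under $\mu$. So Theorem \ref{thm:dense}(i) or Theorem \ref{thm:sparse}(i) forges $\mu$ in polynomial time. By the law of large numbers under $\mu$, the forged portfolio satisfies
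\[
x^\top A_sx\to\int_0^\pi\cos(s\omega)f(\omega)\frac{d\omega}\pi\qquad(0\le s\le q)
\]
in probability. It is therefore w.h.p.\ feasible, with objective at most $v^*+\epsilon$. Under $\mu$ each centered price has bounded variance, so the end terms of (\ref{eq:As}) are negligible for this portfolio.

\emph{Lower bound.} Divide $[0,\pi]$ into $m$ equal bands, and let $E_b=(m/T)\sum_j\xi_j^2$, where the sum runs over the $\omega_j$ in band $b$. We claim that, for fixed $m$,
\begin{equation}\label{eq:bands}
\sup_{x\in\Xcal_k}\Psi\le c+o_P(1),\qquad\text{where}\quad\Psi:=\frac1m\sum_{b=1}^m\psi(E_b).
\end{equation}
In case (d), $\sqrt{T\Psi}$ is the distance from $\xi$ to a product of $m$ spheres of radius $\sqrt{T/m}$. It is a $1$-Lipschitz function that is $O_P(1)$ under $\mu_0$, so (\ref{eq:bands}) follows from Lemma \ref{lem:gordon}.

In case (s), let $\Acal=\{\Psi\ge c+2\epsilon\}$. As a set of vectors $(\sqrt{E_b})_b$, the region $\{\Psi\le c+\epsilon\}$ is compact in $(0,\infty)^m$. Hence $\Acal^{a\sqrt T}\subseteq\{\Psi\ge c+\epsilon\}$ for some fixed $a>0$. By Cram\'er's theorem, the last set has $\mu_0$-measure at most $\exp(-T(c+\epsilon)/2+o(T))$. Since $k\log(n/k)\sim cT/2$, Lemma \ref{lem:net} gives (\ref{eq:bands}).

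Now let $m\to\infty$ so slowly that $\sup\Psi\le c+o(1)$ holds w.h.p. Consider any sequence of realizations satisfying this bound, and feasible portfolios whose objective is bounded above. The bound implies $\int\ell\,dF_x=O(1)$. Since $0\le1-\cos(s\omega)\le s^2\ell(\omega)/2$, we get $x^\top A_sx=x^\top A_0x+O(1)$. The bound on the objective then forces the total mass $x^\top A_0x$ of $F_x$ to be bounded.

Along a subsequence, $F_x$ converges weakly to some $F$ with $\hat F_0\ge\phi$. The measures with step densities $(E_b)_b$ with respect to $d\omega/\pi$ then converge weakly to $\ell F$. In case (d), $J(F)$ is the squared Hellinger distance between $d\omega/\pi$ and $\ell F$. In case (s), it is the relative entropy of $d\omega/\pi$ with respect to $\ell F$, in its form for finite measures. The number $\Psi$ is the same functional evaluated at the step density. Both functionals are weakly lower semicontinuous, so $J(F)\le c$. The limit of the objective is therefore at least $v^*$.

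Finally, in case (d), a matrix $X\succeq0$ of trace one is a convex combination of matrices $xx^\top$ with $x\in\Xcal_n$. Define $F_X$ and $E_b$ by the same combination. As $\psi$ is convex, (\ref{eq:bands}) holds for all such $X$. The preceding argument then shows that the value of the relaxation is at least $v^*-o_P(1)$. It is at most the value of (\ref{P}), which completes the proof.
\end{proof}

\end{document}
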